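# Decay Dimension: A Tight Complexity Law for Kernel Density Mode Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

The mode of a kernel density estimate (KDE), the point of highest estimated density, is a basic summary of a data set. Luo, Musco and Widdershoven (2023) asked whether it can be found in polynomial time, in unrestricted dimension, for any natural kernel. They also asked for lower bounds for the kernels used in practice. We answer both questions through one quantity, the *decay dimension* $D$, which measures how steeply the kernel falls before it reaches height $1/n$. Under mild regularity conditions, we find the mode of $n$ points to relative error $1/n$ in time $\mathrm{poly}\cdot(\log n)^{O(D)}$. We prove that this exponent is optimal under the randomized Exponential Time Hypothesis.

The law gives a fully polynomial scheme for Cauchy and Student kernels, and it places the limit of polynomial time at tails of the form $\exp(-e^{\sqrt{\log s}})$. It gives time $n^{\Theta(\log\log n)}$ for logistic, sigmoid and all generalized Gaussian kernels, and $n^{\Theta(\log n\log\log n)}$ for the bump kernel. The same reduction shows that the Epanechnikov kernel is NP-hard under randomized reductions.

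## 1 Introduction

Mode finding underlies mean-shift clustering, object tracking and the computation of density level sets. In practice it is done by local ascent, which can stop at the wrong peak.

Provable algorithms are much slower. In unrestricted dimension, the published ones take quasi-polynomial time at constant accuracy, and their bounds are exponential at accuracy $1/n$. Luo et al. (2023) proved that accuracy $1/n$ is NP-hard for the discontinuous box kernel. They noted that their proof does not reach the Gaussian, logistic or sigmoid kernels. This leaves the following problem: **for which kernels can the mode be found in polynomial time, and how much time do the others require?**

Our starting point comes from a different subject. Liang et al. (2025) study the top output sequences of a language model, which are far too numerous to list. They draw $K$ outputs, evaluate each, and keep the best. Their local candidate-set bound makes the required $K$ depend on the *probability mass of the top candidates*, and not on the size of the output space.

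This principle does not apply directly to a KDE. In high dimension, a sample from the density almost never lands near its mode. We therefore construct a different sequential generator and prove that it gives a small neighborhood of the mode mass at least $D^{-O(D)}/\mathrm{poly}(n)$, in every dimension. Within that neighborhood, only $O(D)$ directions need to be searched.

The contributions are as follows.

- **An algorithm for general kernels.** Its exponent is the decay dimension (Theorem 4.4). The kernel need not be convex, log-concave, positive definite, or smooth at the origin.
- **A matching reduction.** It uses only monotonicity and one steep drop of the kernel (Theorem 5.1).
- **A classification.** It runs from polynomial time, through a range of quasi-polynomial complexities, to NP-hardness (Theorem 3.4 and Section 6).

## 2 Related Work

Lee et al. (2021) combine random projection, Taylor approximation and polynomial system solving for the Gaussian kernel. Luo et al. (2023) obtain time $2^{\tilde O(\log^3n/\varepsilon^2)}$ for the Gaussian, logistic, sigmoid, Cauchy and some generalized Gaussian kernels. Their projection dimension depends on a parameter $\kappa'_{\min}$, which is essentially our $D$. We show that this parameter determines the running time itself. They also observe that the approximate centers of Shenmaier (2019) give time $2^{O(\log^2n)}$ for the Gaussian kernel at constant accuracy.

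Several of our ingredients are classical. Selecting the best of many samples appears, for example, in de la Higuera and Oncina (2011). Our generator randomizes mean shift (Fukunaga and Hostetler, 1975) in the spirit of stochastic EM (Celeux and Diebolt, 1985), and its variance calculation is Maurey's empirical method. The refinement step is a Lyapunov–Schmidt reduction, related to subspace enumeration (Arora, Barak and Steurer, 2010). It finishes with polynomial system solving, as Lee et al. do. Approximating a KDE through the VC dimension of balls follows Joshi et al. (2011).

## 3 Decay Dimension of a Kernel

### 3.1 Mode Finding

**Definition 3.1 (Approximate Mode).** A *kernel* is a continuous nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ and $\kappa(s)\to0$. Given $p_1,\dots,p_n\in\mathbb Q^d$, let

$$f(x)=\sum_{i=1}^n\kappa(|x-p_i|^2),\qquad f^*=\max_x f(x)\ge1.$$

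An *$\varepsilon$-mode* is a point $x$ with $f(x)\ge(1-\varepsilon)f^*$.

The kernel is fixed, and constants may depend on it. The dimension is part of the input. We write $\mathrm{poly}$ for a polynomial in the input length and $1/\varepsilon$. Algorithms are randomized with bounded error. *ETH* is the hypothesis that, for some $c>0$, no such algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. This is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

### 3.2 The Complexity Law

Suppose that $g=-\kappa'$ exists and is positive wherever $s>0$ and $\kappa(s)>0$.

**Definition 3.2 (Decay Dimension).** For $\ell>0$, let $s$ solve $\kappa(s)=e^{-\ell}$, and set

$$E(\ell)=\frac{s\,g(s)}{\kappa(s)},\qquad D(\ell)=2+\sup_{0<\ell'\le\ell}E(\ell').$$

Near height $e^{-\ell}$, the kernel behaves like $s^{-E(\ell)}$. Such a tail is integrable in dimensions below $2E(\ell)$, which explains the name.

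**Definition 3.3 (Regular and Steady Kernels).** The kernel is *regular* if there is $A\ge1$ such that, whenever $\kappa(s)=e^{-\ell}$ with $\ell>0$:

- **(R1)** $s\,g'(s)\le A\,g(s)$;
- **(R2)** $\kappa$ extends holomorphically to the disc $|z-s|\le s/(AD(\ell))$, and $|g(z)|\le A\,g(s)$ there.

It is *steady* if also $D(2\ell)\le A\,E(\ell)$ for all large $\ell$.

Condition (R1) is weaker than convexity. Steadiness implies $D(2\ell)=O(D(\ell))$, and hence $D(\ell)\le\ell^{O(1)}$.

We assume that $\kappa$ can be evaluated to $t$ significant bits in polynomial time. For regular kernels we assume the same for $g$ and for the extensions in (R2), and that $D$ can be estimated within a constant factor. All kernels in Section 6 qualify.

**Theorem 3.4 (Complexity of Mode Finding).** *Let $\kappa$ be regular and steady.*

1. *A $(1/n)$-mode can be found in time $\mathrm{poly}\cdot(\log n)^{O(D(\log n))}$.*
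2. *If $D(\ell)=O(\ell/\log\ell)$, an $\varepsilon$-mode can be found in time polynomial in the input length and $1/\varepsilon$.*
3. *If $D(\ell)=\omega(\ell/\log\ell)$ and ETH holds, there is $c>0$ such that no algorithm finds a $(1/n)$-mode in time $\mathrm{poly}\cdot(\log n)^{cD(\log n)}$.*

Appendix A.6 derives this from the results of the next two sections.

## 4 K-Grained Mode Search

Throughout this section $\kappa$ is regular. By decreasing $\varepsilon$ if necessary, we may assume that $n/\varepsilon$ exceeds a large constant. Put

$$\eta=(\varepsilon/n)^2,\qquad D=D(\log(1/\eta)),\qquad J=\lceil\log_2(2^{18}A^4D^3)\rceil .$$

Any upper estimate of $D$ within a constant factor serves equally well. Since $f^*\ge1$, it suffices to reach value $f^*-O(n\eta)$.

### 4.1 A Generator of Candidates

We first flatten the negligible part of the tail. Choose $s_c$ with $\eta\le\kappa(s_c)\le2\eta$, and define

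$$\bar g(s)=\begin{cases}g(s),&s\le s_c,\\ g(s_c)(s_c/s)^D,&s>s_c,\end{cases}\qquad \bar\kappa(s)=\int_s^\infty\bar g(t)\,dt.$$

Then $\bar\kappa(s_c)=s_cg(s_c)/(D-1)\le\kappa(s_c)$, so $|\bar\kappa-\kappa|\le2\eta$ everywhere. Let $\bar f$ be the KDE with kernel $\bar\kappa$. Fix a global maximizer $x^*$ of $\bar f$, and let $r=\min_i|x^*-p_i|$.

**Definition 4.1 (Poisson Mean Shift).** A *run* first makes three independent uniform choices:

- a data point $x$;
- a power of two $\delta_0$ lying in $[\eta|p_i-p_j|,\,2|p_i-p_j|]$ for some $p_i\ne p_j$;
- a number $\hat G$ such that $\log(\hat G\delta_0^2)$ lies on a grid of spacing $2^{-J}\sqrt{\eta/n}$ covering $[\log\eta,\log(4(A+1)n)]$.

Starting from $\delta=\delta_0$, it then performs $J$ rounds. Each round sets $\sigma_i=|x-p_i|^2+\delta^2$, draws independent counts, and updates:

$$Z_i\sim\mathrm{Poisson}\!\left(\frac{16\,\sigma_i\,\bar g(\sigma_i)}{\hat G\delta^2}\right),\qquad x\leftarrow x+\frac{\delta^2}{16}\sum_iZ_i\frac{p_i-x}{\sigma_i},\qquad\delta\leftarrow\delta/2.$$

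The run returns $\delta_0$ and its final point $x_0$.

**Theorem 4.2 (Mass of the Local Candidate Set).** *Either some data point has value at least $f^*-O(n\eta)$, or a run satisfies*

$$0<r\le\delta_0\le2r,\qquad |x_0-x^*|\le2^{-J}\delta_0\tag{1}$$

*with probability at least $(n/\varepsilon)^{-O(1)}D^{-O(D)}$.*

The proof compares each round with an ideal round that knows $x^*$. Because no point has a higher value than $x^*$, the relative entropy between the two rounds is $O(D)$ at every scale.

### 4.2 Refinement and Selection

Continuing to sample until the error is $1/n$ would require about $\log n$ rounds, at a total cost of $n^{O(D)}$. We avoid this with a deterministic step.

**Theorem 4.3 (Local Refinement).** *Given $(x_0,\delta_0)$ satisfying (1), a point of value at least $f^*-O(n\eta)$ can be computed in time $\mathrm{poly}\cdot(D+\log(n/\varepsilon))^{O(D)}$.*

The *$K$-grained search* makes $K$ independent runs and refines each within this time limit. It returns the best point among the results and the data.

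**Theorem 4.4 (Running Time).** *For every regular kernel, the search with a suitable $K=(n/\varepsilon)^{O(1)}D^{O(D)}$ returns an $\varepsilon$-mode with probability at least $0.99$, in time*

$$\mathrm{poly}\cdot\big(D+\log(n/\varepsilon)\big)^{O(D)}.$$

The three theorems are proved in Appendices A.2–A.4.

## 5 Hardness from a Steep Drop

Suppose the kernel falls faster than volume grows in dimension $d$. Then points spread uniformly over a ball produce an almost flat peak. A small change in their density can imprint a prescribed polynomial on that peak.

**Theorem 5.1 (Reduction for Arbitrary Kernels).** *There is an absolute constant $C_0$ with the following property. Let $\kappa$ be any kernel, let $d\ge2$, and let $q\ge2$ be a power of two. Put $\gamma=(2^qd)^{-C_0q}$. Suppose that $0<a<b$, with $b$ rational, and that $\theta>0$ satisfies*

$$\kappa(a^2)(a/b)^d\ge\theta,\qquad\kappa(b^2)\le\gamma\theta .\tag{2}$$

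*Then, for any $n\ge(d/(\gamma\theta))^3$, 3-SAT on $d\log_2q$ variables reduces to finding a $(1/n)$-mode of $n$ points in $\mathbb R^d$. The reduction is randomized and takes time polynomial in $n$ and the length of $b$.*

**Corollary 5.2 (Compact Support).** *Suppose that $\kappa(1)=0$ and $\kappa(s)\ge c(1-s)^w$ on $[0,1]$, where $c>0$ and $w\ge1$. Then finding a $(1/n)$-mode is NP-hard under randomized reductions. Under ETH it requires time $2^{n^{\Omega(1/w)}}$.*

See Appendices A.5 and A.6 for the proofs.

## 6 Implications

The table gives the complexity of finding a $(1/n)$-mode, up to factors polynomial in the input length. Here $s$ is the squared distance, and the lower bounds assume ETH. Appendix B checks the hypotheses.

| Kernel | $\kappa(s)$ | Order of $D(\ell)$ | Time |
|---|---|---|---|
| Cauchy, Student | $(1+s)^{-\nu}$ | $1$ | polynomial |
| Intermediate, $0<\alpha\le\frac12$ | $\exp(1-e^{\log^\alpha(1+s)})$ | $\ell(\log\ell)^{1-1/\alpha}$ | polynomial |
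| Intermediate, $\frac12<\alpha<1$ | same | same | $n^{\Theta((\log\log n)^{2-1/\alpha})}$ |
| Logistic, sigmoid | $\operatorname{sech}^2(\sqrt s/2)$, $\operatorname{sech}\sqrt s$ | $\ell$ | $n^{\Theta(\log\log n)}$ |
| Generalized Gaussian, $\alpha>0$ | $e^{-s^\alpha}$ | $\ell$ | $n^{\Theta(\log\log n)}$ |
| Bump | $e^{-s/(1-s)}\mathbf 1_{s<1}$ | $\ell^2$ | $n^{\Theta(\log n\log\log n)}$ |
| Epanechnikov and its powers, $w\ge1$ | $(1-s)_+^w$ | $e^{\ell/w}$ | $2^{n^{\Theta(1/w)}}$ |

**The Polynomial Threshold.** The question of Luo et al. has a positive answer for the Cauchy kernel. Under ETH it has a negative answer for the Gaussian, Laplace, logistic and sigmoid kernels. The intermediate family shows exactly where the answer changes.

**The Limits of NP-Hardness.** Every regular steady kernel has a quasi-polynomial algorithm. The NP-hardness of the box kernel therefore extends to none of them, unless NP has randomized quasi-polynomial algorithms.

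## 7 Conclusion

For regular steady kernels, the decay dimension determines the complexity of mode finding at accuracy $1/n$. It bounds the cost of sampling a candidate near the mode, and it is also the dimension in which hard instances can be built. Our algorithms apply at constant accuracy too, but our lower bounds do not. We do not determine the optimal exponent in that regime.

## Appendix A: Proofs

We use two published results.

- **Renegar (1992).** Real feasibility of $u\ge2$ polynomial inequalities of degree at most $v$ in $k$ variables, with integer coefficients of $t$ bits, can be decided in time $t^{O(1)}(uv)^{O(k)}$.
- **Vapnik and Chervonenkis (1971).** For $n$ independent samples from any law on $\mathbb R^d$, with probability at least $0.99$ the empirical mass of every ball is within $O(\sqrt{d\log n/n})$ of its true mass. This uses the fact that balls have VC dimension $d+1$.

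In A.1–A.4, constants depend only on $A$.

### A.1 Two Inequalities

By (R1), $g(t)\ge g(s)(t/s)^A$ for $t\le s$. Integrating over $[0,s]$ gives $sg(s)\le A+1$. In particular $D=O(1/\eta)$. Cauchy's estimate and (R2) give $|sg'(s)|\le A^2Dg(s)$ for $s\le s_c$. Consequently

$$s\bar g(s)\le A+1,\qquad -A^2D\le\frac{s\bar g'(s)}{\bar g(s)}\le A\quad(s\ne s_c).\tag{3}$$

Let $\chi(y)=e^y-1-y$. For $a$ in a bounded interval and all real $z$,

$$\chi(z+a)\le C\big(\chi(z)+a^2\big).\tag{4}$$

This follows from the identity $\chi(z+a)=e^a\chi(z)+\chi(a)+z(e^a-1)$ and the bound $\min(z^2,|z|)\le3\chi(z)$.

**Lemma A.1 (Entropy versus Curvature).** *Let $s>0$ and $s/2\le\sigma\le13s$. Put $B(s,\sigma)=\bar\kappa(\sigma)-\bar\kappa(s)+\bar g(s)(\sigma-s)$. Then*

$$0\le s\bar g(s)\,\chi\!\left(\log\frac{\bar g(\sigma)}{\bar g(s)}\right)\le CD\left[B(s,\sigma)+C\bar g(s)\frac{(\sigma-s)^2}{s}\right].$$

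*Proof.* Rescale so that $s=\bar g(s)=1$, and write $\bar g(t)=t^Ae^{z(t)}$. Then $z(1)=0$. By (3), $z$ is nonincreasing and $|z'|\le4A^2D$ on $[1/2,13]$.

The oriented integral $I=\int_1^\sigma(1-e^{z(t)})\,dt$ is nonnegative, and

$$\chi(z(\sigma))=\int_1^\sigma(e^{z}-1)z'\,dt\le4A^2D\,I.$$

On the other hand,

$$B=\int_1^\sigma t^A(1-e^{z})\,dt+\int_1^\sigma(1-t^A)\,dt\ge2^{-A}I-C(\sigma-1)^2 .$$

Combine these bounds, and apply (4) with $a=A\log\sigma$, for which $|a|\le C|\sigma-1|$. ∎

Suppose now that $r>0$. Write $s_i=|x^*-p_i|^2$, $g_i=\bar g(s_i)$ and $G=\sum_ig_i$. Stationarity of $\bar f$ at $x^*$ says that

$$\sum_ig_i(p_i-x^*)=0.\tag{5}$$

**Lemma A.2 (Consequences of Global Optimality).** *Let $\delta>0$ and $|x-x^*|\le\delta\le2r$. Put $\sigma_i=|x-p_i|^2+\delta^2$ and $y_i=\log(\bar g(\sigma_i)/g_i)$. Then $\sigma_i\le13s_i$, and*

$$\bar f(x)\ge\bar f(x^*)-CG\delta^2,\qquad\sum_i\sigma_ig_i\,\chi(y_i)\le CDG\delta^2.$$

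*Proof.* Since $\delta\le2\sqrt{s_i}$, the triangle inequality gives

$$s_i/2\le\sigma_i\le13s_i,\qquad|\sigma_i-s_i|\le6\delta\sqrt{s_i}.$$

Let $\Psi=\bar f(x^*)-\sum_i\bar\kappa(\sigma_i)$. Monotonicity and global optimality give $\Psi\ge\bar f(x^*)-\bar f(x)\ge0$. By (5),

$$\Psi+\sum_iB(s_i,\sigma_i)=\sum_ig_i(\sigma_i-s_i)=G\big(|x-x^*|^2+\delta^2\big)\le2G\delta^2.$$

Lemma A.1 gives $B(s_i,\sigma_i)\ge-Cg_i\delta^2$. Hence $\Psi\le CG\delta^2$, which is the first claim. For the second, sum Lemma A.1 over $i$ and use $\sum_iB(s_i,\sigma_i)\le2G\delta^2$. ∎

### A.2 Proof of Theorem 4.2

**Step 1: Cases in which a data point suffices.** Let $p$ be a data point nearest to $x^*$. If $r=0$, we are done. If $Gr^2\le\eta$, apply Lemma A.2 with $x=p$ and $\delta=r$.

Suppose next that no $j$ satisfies $r<|p_j-p|<r/\eta$. Move from $x^*$ to $p$. Terms with $|p_j-p|\le r$ do not decrease. For every other term, the squared distance changes by a factor $1+O(\eta)$, so by (3) the term changes by $O(\eta)$. Again $p$ suffices.

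**Step 2: The initial choices.** In the remaining case, some allowed $\delta_0$ lies in $[r,2r]$. For this choice,

$$\eta<G\delta_0^2\le4\sum_ig_is_i\le4(A+1)n.$$

So some allowed $\hat G$ has $a:=\log(G/\hat G)$ satisfying $a^2\le4^{-J}\eta/n$. With probability $(n/\varepsilon)^{-O(1)}$, the run chooses $p$, this $\delta_0$ and this $\hat G$. Condition on that event. In every round we then have $a^2\le G\delta^2/n$.

**Step 3: An ideal round.** Suppose a round starts with $|x-x^*|\le\delta$, and call its output $x'$. Let $\mathbb P$ be the law of its counts. Let $\mathbb Q$ be the law of independent Poisson counts with means

$$\lambda_i=\frac{16\,\sigma_ig_i}{G\delta^2}.$$

By (5), $\mathbb E_{\mathbb Q}\,x'=x^*$. Also,

$$\mathbb E_{\mathbb Q}|x'-x^*|^2=\frac{\delta^4}{256}\sum_i\lambda_i\frac{|p_i-x|^2}{\sigma_i^2}\le\frac{\delta^2}{16}.$$

By Markov's inequality, the event $\mathcal E=\{|x'-x^*|\le0.4\,\delta\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

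**Step 4: Change of measure.** The actual means are $\lambda_ie^{y_i+a}$. By (3), $\sum_i\lambda_i\le Cn/(G\delta^2)$. The formula for Poisson relative entropy, (4) and Lemma A.2 give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_i\lambda_i\chi(y_i+a)\le C\sum_i\lambda_i\chi(y_i)+Ca^2\sum_i\lambda_i=O(D).$$

Data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Therefore $\mathbb P(\mathcal E)\ge e^{-O(D)}$.

This holds conditionally on any successful history. All $J=O(\log D)$ rounds thus succeed with probability at least $D^{-O(D)}$. ∎

### A.3 Proof of Theorem 4.3

Write $\delta=2^{-J}\delta_0$, $r_0=\delta_0/4$, $\xi_i=p_i-x_0$ and $t_i=|\xi_i|^2$. By (1), $|\xi_i|\ge r_0$ for all $i$.

**Step 1: Removing distant points.** Let $\mathcal I=\{i:t_i\le s_c\}$. Using the bilinear dot product on $\mathbb C^d$, define

$$z_i(h)=(h-\xi_i)\cdot(h-\xi_i),\qquad F(h)=\sum_{i\in\mathcal I}\kappa(z_i(h)).$$

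For $i\notin\mathcal I$ we have $s_i\ge s_c(1-\delta/r_0)^2\ge s_c(1-1/D)$. The definition of $D$ then gives $\kappa(s_i)\le(1-1/D)^{-D}\kappa(s_c)\le8\eta$. Thus

$$F(x^*-x_0)\ge f^*-O(n\eta),\qquad f(x_0+h)\ge F(h)\quad(h\in\mathbb R^d).\tag{6}$$

In particular, $\mathcal I$ is nonempty.

**Step 2: Few directions have large curvature.** Let $R=r_0/(3AD)$. For complex $|h|\le R$,

$$|z_i(h)-t_i|\le3\sqrt{t_i}\,|h|\le t_i/(AD).$$

By (R2) and (3), $F$ is holomorphic on this ball and $|F|\le Cn$ there. Set

$$\beta=2\sum_{i\in\mathcal I}g(t_i),\qquad M(h)=h+\nabla F(h)/\beta.$$

Its Jacobian is

$$M'(h)=\Big(1-\frac2\beta\sum_{i\in\mathcal I}g(z_i)\Big)I-\frac4\beta\sum_{i\in\mathcal I}g'(z_i)(\xi_i-h)(\xi_i-h)^{\top}.$$

At $h=0$ the first term vanishes. Hence the real symmetric matrix $M'(0)$ has nuclear norm at most $2A^2D$.

For $|h|\le R/2$, Cauchy's estimate gives $|g'(z_i)|\le2A^2Dg(t_i)/t_i$, and we have $|\xi_i-h|^2\le2t_i$. So $\|M'(h)\|\le10A^2D$. The Schwarz lemma now yields

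$$\|M'(h)-M'(0)\|\le\tfrac18\qquad\text{for }|h|\le\varrho:=\frac{R}{320A^2D}.$$

Let the orthonormal columns of $U\in\mathbb R^{d\times k}$ span $M(0)$ and the eigenvectors of $M'(0)$ whose eigenvalues exceed $1/16$ in absolute value. Then $k\le33A^2D$. With $\Pi=I-UU^\top$, we will use only the weaker bounds

$$|\Pi M(0)|\le\varrho/8,\qquad\|\Pi M'(0)\|\le1/8.\tag{7}$$

**Step 3: A low-dimensional surface through an optimum.** For complex $(u,t)$ with $|u|\le\varrho/4$ and $|t|\le2$, consider the map

$$h\mapsto Uu+t\,\Pi M(h).$$

It is $\frac12$-Lipschitz on the ball $|h|\le\varrho$, and it maps that ball into itself. Its fixed point $H(u,t)$ is a uniform limit of holomorphic iterates. So $H$ is holomorphic, and it is real on real arguments.

Let $h^\circ$ maximize $F$ on the real ball $|h|\le\delta$. Then $\nabla F(h^\circ)=\lambda h^\circ$ for some $\lambda\ge0$. Hence $h^\circ=t^\circ M(h^\circ)$, where $t^\circ=\beta/(\beta+\lambda)\in(0,1]$. Uniqueness of the fixed point gives $h^\circ=H(U^\top h^\circ,t^\circ)$.

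Our choice of $J$ ensures $2\delta\sqrt k\le\varrho/4$. Therefore

$$W(v)=F\big(H((\delta v_1,\dots,\delta v_k),v_{k+1})\big)$$

is holomorphic and bounded by $Cn$ on the polydisc $|v_j|<2$. By (6), its maximum on $[-1,1]^{k+1}$ is at least $f^*-O(n\eta)$.

**Step 4: Polynomial optimization.** The Taylor coefficients of $W$ satisfy $|c_\alpha|\le Cn2^{-|\alpha|}$. Interpolate $W$ at the $m$-th roots of unity in each variable. The interpolant is $Q(v)=\sum_\alpha c_\alpha v^{\alpha\bmod m}$. On the cube,

$$|W-Q|\le2\sum_{\max_j\alpha_j\ge m}|c_\alpha|\le Cn(k+1)2^{k+2-m}.$$

This is at most $n\eta$ for some $m=O(k+\log(1/\eta))$.

The coefficients of $Q$ are real, and they form a discrete Fourier transform of $m^{k+1}$ values of $W$. Round them to accuracy $\eta m^{-k-1}$. Use Renegar's algorithm to bisect first on the objective value and then on the coordinates. This finds a point $\hat v$ of the cube within $O(n\eta)$ of the maximum, in time $\mathrm{poly}\cdot((k+1)m)^{O(k+1)}$.

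Return $x_0+h$, where $h$ is the value of $H$ corresponding to $\hat v$. By (6), this point has the required value. ∎

### A.4 Proof of Theorem 4.4

If a data point suffices, the final comparison finds a point that is at least as good. Otherwise let $\pi$ be the lower bound on the probability in Theorem 4.2. All $K$ runs miss the candidate set (1) with probability at most $(1-\pi)^K$. Take $K=\lceil10/\pi\rceil$ and apply Theorem 4.3.

Polynomially many bits of precision suffice, for the following reasons.

- The Poisson means and $D$ are polynomially bounded. Each round can therefore be simulated with total variation error far below $e^{-O(D)}$.
- The event $\mathcal E$ leaves a margin of $0.1\delta$ for rounding the iterate.
- The slack in (7) allows an approximate eigendecomposition.
- The contraction computing $H$ converges geometrically and tolerates rounding errors.
- By (3), rounding the output by $\eta r_0$ changes $F$ by $O(n\eta)$. The final comparisons need only accuracy $\eta$. ∎

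### A.5 Proof of Theorem 5.1

Rescale space and the kernel so that $b=1$. Constants in this proof are absolute. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

**Step 1: From a formula to a polynomial.** Split the variables into $d$ blocks of $\log_2q$ bits. Assignments become points of the grid $\{0,\dots,q-1\}^d$. There are at most $(2dq)^3$ distinct clauses.

For a clause $c$, let $V_c$ be the Lagrange interpolant of the indicator that $c$ is violated. It depends on at most three coordinates, has degree below $q$ in each, and satisfies $\|V_c\|_1\le q^{O(q)}$. Put

$$P(u)=\sum_{j=1}^d\prod_{i=0}^{q-1}(u_j-i)^2+\sum_cV_c(u)^2 .$$

If the formula is satisfiable, $P$ vanishes at a grid point.

If it is unsatisfiable, then $P\ge\tau:=q^{-O(q)}$ on all of $\mathbb R^d$. To see this, note that each $V_c$ is $q^{O(q)}$-Lipschitz on $[-1,q]^3$. Choose $t=q^{-O(q)}\le1/2$ so that each $V_c$ changes by at most $1/2$ within $\ell_\infty$-distance $t$ of a grid point. Within that distance of the grid, some $V_c$ is at least $1/2$. Elsewhere, one of the products is at least $t^24^{-q}$.

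Let $T(x)=P(qd^2x)$. It has degree at most $6q$, and $\|T\|_1\le(dq)^{O(q)}$. The rescaled grid lies in the ball $|x|\le1/d$.

**Step 2: Undoing the smoothing.** Let $Y$ have density proportional to $\kappa(|y|^2)\mathbf 1_{|y|\le1}$. Define $\mathcal SQ(x)=\mathbb E\,Q(x+Y)$. The operator $I-\mathcal S$ lowers the degree of a polynomial and kills constants. Hence

$$\tilde T=\sum_{j=0}^{6q}(I-\mathcal S)^jT\qquad\text{satisfies}\qquad\mathcal S\tilde T=T.$$

Since $|Y|\le1$, we have $\|\mathcal SQ\|_1\le2^{6q}\|Q\|_1$ in degree at most $6q$. It follows that $|\tilde T|\le S:=(2^qd)^{O(q)}$ on the ball of radius 3. On that ball,

$$\mu=1-\tilde T/(2S)\in[1/2,3/2].$$

**Step 3: The population density.** Let $\mathbb B$ be the ball of radius $1+1/d$. Let $\nu$ have density proportional to $\mu\mathbf 1_{\mathbb B}$, and let $\bar\mu\in[1/2,3/2]$ be the average of $\mu$ on $\mathbb B$. Define

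$$F(x)=\mathbb E_{p\sim\nu}\,\kappa(|x-p|^2),\qquad\zeta=\frac1{\operatorname{vol}\mathbb B}\int_{|y|\le1}\kappa(|y|^2)\,dy.$$

By (2), $\zeta\ge\theta/e$.

For $x\in\mathbb B$, the function $\mu$ is positive on the unit ball around $x$. Outside that unit ball the kernel is at most $\gamma\theta$. Therefore

$$\bar\mu F(x)\le\zeta\Big(1-\frac{T(x)}{2S}\Big)+\frac32\gamma\theta\qquad(x\in\mathbb B).\tag{8}$$

If $x^\circ$ encodes a satisfying assignment, the unit ball around it lies inside $\mathbb B$, and $T(x^\circ)=0$. So

$$\bar\mu F(x^\circ)\ge\zeta.\tag{9}$$

**Step 4: Sampling the instance.** Draw $p_1,\dots,p_n$ independently from $\nu$. We have

$$\kappa(|x-p|^2)=\int_0^1\mathbf 1\{\kappa(|x-p|^2)\ge t\}\,dt,$$

and each of these sets of points $p$ is a ball. By the VC bound, with probability at least $0.99$,

$$\sup_x|f(x)/n-F(x)|=O\big(\sqrt{d\log n/n}\big)=O(\gamma\theta).\tag{10}$$

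Given a $(1/n)$-mode, project it onto $\mathbb B$ to obtain $\hat x$. Projection does not decrease $f$, because all the data lie in $\mathbb B$.

If the formula is satisfiable, (8)–(10) and $1/n\le\gamma\theta$ give $T(\hat x)=O(S\gamma)$. For a large enough $C_0$, this is below $\tau/2$. If the formula is unsatisfiable, then $T(\hat x)\ge\tau$. Evaluating $T(\hat x)$ therefore decides the formula.

**Step 5: Running time.** Every monomial used involves at most three variables, so there are $\mathrm{poly}(d,q)$ of them. The moments of $Y$ are explicit spherical moments multiplied by ratios of the integrals $\int_0^1\kappa(t^2)t^{d-1+j}dt$. The integrands have total variation at most 2, and the denominator is at least $\theta/d$. Riemann sums therefore give any accuracy $n^{-O(1)}$ in polynomial time. This suffices because $S\le n$.

Rejection sampling from the uniform law on $\mathbb B$ produces $\nu$. Round the samples, inside $\mathbb B$, to accuracy $n^{-3}$. The density of $\nu$ is at most $3/\operatorname{vol}\mathbb B$, so rounding changes the mass of any ball by $O(dn^{-3})$. Applying the VC bound to the rounded law preserves (10). ∎

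### A.6 Proofs of Theorem 3.4 and Corollary 5.2

**Parts 1 and 2.** Apply Theorem 4.4. For $\varepsilon=1/n$, steadiness gives $D(4\log n)=O(D(\log n))\le(\log n)^{O(1)}$, which proves Part 1. For Part 2, put $\ell=2\log(n/\varepsilon)$. Then $(D(\ell)+\ell)^{O(D(\ell))}=e^{O(\ell)}$.

**Part 3.** For a large integer $\ell$, choose $a$ and a rational $b$ with

$$\kappa(a^2)=e^{-\ell},\qquad e^{-2\ell}\le\kappa(b^2)\le2e^{-2\ell}.$$

Since $E$ is the derivative of $-\log\kappa$ with respect to $\log s$, steadiness gives

$$\log(b^2/a^2)\le\int_\ell^{2\ell}\frac{d\ell'}{E(\ell')}\le\frac{A\ell}{D(\ell)}.$$

Take $d=\lfloor D(\ell)/A\rfloor$, or a computable constant-factor lower estimate of it. Then $(a/b)^d\ge e^{-\ell/2}$, so we may take $\theta=e^{-3\ell/2}$.

Let $q$ be a power of two of order $\ell^{1/3}$. Since $d\le\ell^{O(1)}$, we have $\log(1/\gamma)=O(\ell^{2/3})$. Thus (2) holds for large $\ell$, and $n=\lceil e^{6\ell}\rceil$ is admissible.

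The reduction handles $\Theta(D(\ell)\log\ell)$ variables. Given $N$, choose the least $\ell$ that handles $N$ variables. Because $D(2\ell)=O(D(\ell))$,

$$N=\Theta(D(\ell)\log\ell)=\Theta\big(D(\log n)\log\log n\big).$$

By hypothesis $\ell=o(N)$, so polynomial factors in $n$ cost $2^{o(N)}$. An algorithm as in Part 3 would decide 3-SAT in time $2^{O(c)N+o(N)}$. This contradicts ETH for small $c$. ∎

**Corollary 5.2.** Take $d=N$, $q=2$, $b=1$ and $a=1-1/d$. Then (2) holds with $\theta=\Omega(d^{-w})$, and $\gamma=d^{-O(1)}$. So $n=N^{O(w)}$ is admissible. ∎

## Appendix B: The Kernels of Section 6

Write $\kappa=e^{-\phi}$. Then

$$E=s\phi',\qquad g=\phi'e^{-\phi},\qquad\frac{sg'}{g}=\frac{s\phi''}{\phi'}-s\phi'.$$

Suppose that $\phi'$ is holomorphic and $|\phi'(z)|\le C\phi'(s)$ on the disc in (R2). Then $|\phi(z)-\phi(s)|\le Cs\phi'(s)/(AD(\ell))\le C$ on that disc. So (R2) holds after enlarging $A$.

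**Kernels with full support.** The derivatives are as follows, with $u=\log(1+s)$.

| Kernel | $\phi'(s)$ |
|---|---|
| Student | $\nu/(1+s)$ |
| Intermediate | $\alpha u^{\alpha-1}e^{u^\alpha}/(1+s)$ |
| Logistic | $\tanh(\sqrt s/2)/(2\sqrt s)$ |
| Sigmoid | $\tanh(\sqrt s)/(2\sqrt s)$ |
| Generalized Gaussian | $\alpha s^{\alpha-1}$ |

Each is holomorphic and at most $C\phi'(s)$ in modulus on $|z-s|\le s/4$. For the intermediate family this uses $|u(z)-u(s)|\le\frac13\min(1,u(s))$. This proves (R2), and Cauchy's estimate for $\phi''$ proves (R1). Substituting $\phi(s)=\ell$ into $s\phi'(s)$ gives the orders listed in Section 6, for both $E$ and $D$. Steadiness follows.

**Kernels with compact support.** For the bump kernel, $\phi'=(1-s)^{-2}$, $E(\ell)=\ell(1+\ell)$ and $sg'/g\le1$. For $(1-s)_+^w$, we have $\phi'=w/(1-s)$, $E(\ell)=w(e^{\ell/w}-1)$ and $g'\le0$.

In both cases, for $A\ge2$ the disc in (R2) lies inside $|z-s|\le(1-s)/2$, where $|\phi'(z)|\le4\phi'(s)$. Both kernels are therefore regular, and the bump kernel is steady. For $(1-s)_+^w$, Theorem 4.4 gives time $\mathrm{poly}\cdot2^{O(n^{4/w}\log n)}$, and Corollary 5.2 gives the lower bound.
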